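# Pairwise Sparse Recovery when Duplicated Features are Duplicated Again

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lan and Hauptmann studied sparse recovery when every feature is a noisy duplicate of one of several well-conditioned cluster centers. We ask what happens when the duplicates are duplicated again, to any depth and at any noise levels, so that there is no right scale at which to cluster. We prove that a stepwise regression which adds features two at a time attains, in polynomial time, the minimax prediction error $O(\sigma^2s\log(ed/s)/n)$ from $O(s\log(ed/s))$ samples. Here $s$ is the sparsity and $d$ is the dimension. The hierarchy is unknown, any part of it may be hidden, and the observed features may be arbitrarily ill-conditioned. The method also recovers the exact support, and the noise-dependent part of its sample size is within $O(\log d)$ of a lower bound that holds for each instance. The same guarantees hold for all walk-summable designs, including attractive Gaussian graphical models on arbitrary unknown graphs.

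## 1 Introduction

Exhaustive search over supports predicts as well as is possible in a sparse linear model, however correlated the features are. The standard guarantees for polynomial time methods need more, usually the Restricted Isometry Property (R.I.P.) or a restricted eigenvalue condition. Two nearly identical features are enough to violate these conditions.

[Lin *et al.*, 2015] model this situation by a duplication matrix. Each feature is a noisy copy of a cluster center, and only the centers satisfy R.I.P. Their method clusters the features, averages each cluster, and corrects the loss by the cluster density. One of their motivations is that features are often computed from other features. That process need not stop after one generation, which suggests a question: *is sparse recovery still tractable when copies have copies?*

The cluster-and-average approach does not extend directly. Distances between features can now occur at every scale, and the label may depend on a small difference that averaging removes. Nor can the hierarchy be learned exactly, because different hierarchies can generate arbitrarily close distributions.

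We show that the hierarchy is not needed. Copying preserves a property of the inverse covariance of every small set of features: up to a constant factor, its quadratic form is a sum of squares that each involve two coordinates. We call this the *Restricted Pairwise Property* (R.P.P.). It has three consequences.

- If a model fits worse than the best $s$-sparse model, adding some pair of features closes a fraction of order $1/s$ of the gap.
- If a model has many more than $s$ features, one of them is cheap to delete.
- If the true support can be distinguished from its single swaps, it can be distinguished from all competing supports of the same size.

The first two give the minimax prediction rate in polynomial time. The third gives exact support recovery.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes the algorithm, Section 5 states and proves the guarantees, and Section 6 concludes.

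## 2 Related Work

The closest results concern ill-conditioned Gaussian designs. [Kelner *et al.*, 2021] show that a preconditioned Lasso needs $s\,\mathrm{polylog}(d)$ samples when the dependency graph of the features has bounded treewidth. Their preconditioner is built from that graph. In our setting the graph is unknown, and it can be complete because the copies of a hidden feature form a clique. Our guarantees cover all trees at the exact minimax order, although they do not cover all models of bounded treewidth. [Kelner *et al.*, 2023] treat covariances with few outlying eigenvalues, and [Kelner *et al.*, 2024] treat few latent factors. A hierarchy can have order $d$ of each. [Chandrasekaran *et al.*, 2025] allow arbitrary designs but require a random support.

[Kelner *et al.*, 2020] learn attractive and walk-summable graphical models without condition number bounds, using greedy regression and electrical networks. There the label is itself a node of the walk-summable model. We constrain only the features, and adjoining a general sparse label destroys walk-summability.

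The link between walk-summability and sums of two-variable squares is known [Boman *et al.*, 2005; Malioutov *et al.*, 2006]. Our Lemma 2 is the classical star-mesh transformation. The trace calculation in Lemma 3 is a form of the resistance identity of [Foster, 1949]. The idea of searching a small dictionary that correlates with every sparse predictor appears in [Kelner *et al.*, 2023].

Adding and removing several features at a time is an old heuristic [Stearns, 1976]. We balance the gain of an addition against the cost of a deletion as in [Shalev-Shwartz *et al.*, 2010; Zhang, 2011; Axiotis and Sviridenko, 2020]. Their bounds depend on restricted eigenvalues of the observed features, as do those for hard thresholding [Jain *et al.*, 2014]. Support recovery without such conditions is known for exhaustive search [Guo *et al.*, 2020].

For noisy measurements of well-conditioned centers, corrected losses are already known to attain the rate $s\log d/n$ [Loh and Wainwright, 2012; Jain *et al.*, 2014; Belloni *et al.*, 2017]. Our addition to that setting is to allow ill-conditioned centers.

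## 3 Notations and Backgrounds

A *copy forest* starts from centers $\bar{\mathbf x}\sim N(0,\bar\Sigma)$. Each of finitely many further nodes $j$ has one parent $\pi(j)$, which is a center or an earlier node, and

$$x_j=\alpha_jx_{\pi(j)}+\epsilon_j,\qquad \epsilon_j\sim N(0,\sigma_j^2).\tag{1}$$

The noises are independent of each other and of the centers. The numbers $\alpha_j\in\mathbb R$ and $\sigma_j>0$ are arbitrary. Any $d$ nodes are observed, and $\Sigma$ denotes their covariance. The Gaussian version of the feature model in [Lin *et al.*, 2015] has depth one, $\alpha_j=1$ and hidden centers.

We observe $X\in\mathbb R^{n\times d}$ with independent $N(0,\Sigma)$ rows, and

$$\mathbf y=X\mathbf w_*+\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(0,\sigma^2I),\tag{2}$$

where $\boldsymbol\xi$ is independent of $X$. The support $S_*$ of $\mathbf w_*$ has at most $s$ elements, with $s\ge1$. Labels generated by hidden nodes are treated in Remark 2 and Theorem 5.

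For a symmetric matrix $G$, let $G_A$ be its principal submatrix on $A$, let $G_A^{-1}=(G_A)^{-1}$, and let $\|\mathbf w\|_G^2=\mathbf w^{\mathrm T}G\mathbf w$. For $j\notin A$, the conditional variance of $j$ given $A$ is

$$V_G(j\mid A)=1/(G_{A\cup j}^{-1})_{jj}.$$

It can only decrease as $A$ grows. We write $D(\cdot)$ for a diagonal matrix and $C$ for sufficiently large absolute constants.

The best subset problem is

$$\min_{\|\mathbf w\|_0\le s}\ \ell(\mathbf w)\triangleq\mathbf w^{\mathrm T}G\mathbf w-2\mathbf b^{\mathrm T}\mathbf w.\tag{3}$$

Least squares corresponds to $G=X^{\mathrm T}X/n$ and $\mathbf b=X^{\mathrm T}\mathbf y/n$, in which case $\ell\ge-\|\mathbf y\|^2/n$. Let $\mathbf w^A$ minimize $\ell$ among vectors supported in $A$, and put $L(A)=\ell(\mathbf w^A)\le0$. If $G_U\succ0$ and $A\subseteq U$, the standard identities of block inversion give

$$\mathbf z_A^{\mathrm T}G_A^{-1}\mathbf z_A=\min_{\mathbf z_{U\setminus A}}\mathbf z^{\mathrm T}G_U^{-1}\mathbf z,\tag{4}$$

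$$\ell(\mathbf w)-L(U)=\|\mathbf w-\mathbf w^U\|_G^2\quad\text{if }\operatorname{supp}(\mathbf w)\subseteq U,\tag{5}$$

$$L(A\setminus j)-L(A)=(w_j^A)^2\,V_G(j\mid A\setminus j)\quad\text{if }j\in A.\tag{6}$$

Averaging and single-feature selection can both miss the signal, even at depth one. The following is an instance of the classical suppressor effect.

**Proposition 1.** *Let the centers be hidden independent standard normals, each with two observed copies having $\alpha_j=1$ and $\sigma_j=\tau$. Let features $1$ and $2$ share a center, and let $\mathbf w_*=(\mathbf e_1-\mathbf e_2)/(\sqrt2\tau)$. Then the label is independent of the cluster means. In the population loss, adding one feature to a set disjoint from $\{1,2\}$ gains at most $\tau^2/2$, whereas adding both $1$ and $2$ gains $1$.*

*Proof.* The signal $(\epsilon_1-\epsilon_2)/(\sqrt2\tau)$ has variance one. It is independent of $x_1+x_2$, and the first cluster is independent of the others. Its covariance with $x_1$ or $x_2$ is $\pm\tau/\sqrt2$, and these features have variance $1+\tau^2$. □

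The next two sections show that pairs suffice at every depth.

## 4 Pairwise Stepwise Sparse Recovery

To motivate the method, consider the gain from adding a set $J$ to a disjoint set $A$. Define

$$\mathbf r=\mathbf b-G\mathbf w^A,\qquad R=G-G_{\cdot A}G_A^{-1}G_{A\cdot}.$$

Eliminating the coefficients on $A$ gives

$$L(A)-L(A\cup J)=\mathbf r_J^{\mathrm T}R_J^{-1}\mathbf r_J=\max_{\mathbf 0\ne\mathbf a\in\mathbb R^J}\frac{(\mathbf a^{\mathrm T}\mathbf r_J)^2}{\mathbf a^{\mathrm T}R_J\mathbf a}.\tag{7}$$

The gain is thus a quadratic form in an inverse covariance. Each copying step in Eq. (1) adds to the inverse covariance one square in two variables. We can therefore hope to split the gain of a large set into gains of pairs. The denominator in Eq. (7) normalizes each pair, so a tiny difference between two copies is as visible as an ordinary feature.

---

**Algorithm 1** Pairwise Stepwise Sparse Recovery

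**Input:** $G$, $\mathbf b$, a working size $m$, a number of rounds $N$, and a threshold $\lambda>0$.

*Exchange phase*

1. Start from any set $T$ of $m$ features.
2. Repeat $N$ times:
   - Delete the feature whose removal increases $L(T)$ least. Then do so once more.
   - Add the pair of features outside $T$ that decreases $L(T)$ most.
3. Set $T_N=T$ and $\hat{\mathbf w}=\mathbf w^{T_N}$.

*Selection phase*

4. If some $j\in T$ has $L(T\setminus j)-L(T)<\lambda$, delete it and repeat step 4.
5. If some $J$ with $|J|\le2$ has $L(T)-L(T\cup J)>3\lambda$, add it and return to step 4.

**Output:** the predictor $\hat{\mathbf w}$ and the support $\hat S=T$.

---

An exchange round never increases $L$, because it may restore the deleted pair. Forming $G$ takes $O(nd^2)$ arithmetic operations. By Eqs. (6) and (7), each move takes $O(md^2)$. The selection phase is needed only for support recovery.

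## 5 Theoretical Analysis

We use the following concentration fact, in which $\mathrm E_n$ denotes the average over $n$ independent samples.

**Lemma 1.** *Let $(\mathbf x,\eta)\in\mathbb R^d\times\mathbb R$ be centered and jointly Gaussian, let $1\le t\le d$ and $0<\delta<1$, and suppose*

$$\gamma\triangleq C\sqrt{\frac{t\log(ed/t)+\log(2/\delta)}{n}}\le1.$$

*With probability at least $1-\delta/2$, for all $|U|\le t$ and all $Z,Z'$ in the linear span of $\mathbf x_U$ and $\eta$,*

$$|\mathrm E_nZZ'-\mathrm EZZ'|\le\gamma\sqrt{\mathrm EZ^2\,\mathrm EZ'^2}.$$

Indeed, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek, 2001]. Apply this to an orthonormal basis of each span, and take a union bound over the at most $(ed/t)^t$ sets of size $t$.

**Definition 1** (R.P.P.). *A matrix $K$ is pairwise if it is a finite sum $\sum_e\mathbf a_e\mathbf a_e^{\mathrm T}$ in which each $\mathbf a_e$ has at most two nonzero entries. A symmetric matrix $G$ is $(t,\kappa)$-R.P.P. if, for every $|U|\le t$, we have $G_U\succ0$ and there is a pairwise $K$ with*

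$$K\preceq G_U^{-1}\preceq\kappa K.\tag{8}$$

Necessarily $\kappa\ge1$. The algorithm never computes $K$. We first check that hiding features preserves Eq. (8).

**Lemma 2.** *If $G_U\succ0$ and Eq. (8) holds on $U$ with a pairwise $K$, then it holds on every subset of $U$ with some pairwise matrix and the same $\kappa$.*

*Proof.* It suffices to remove one index $i$. Minimizing the three quadratic forms in Eq. (8) over $z_i$ preserves both inequalities, and Eq. (4) identifies the middle form. The squares in $\mathbf z^{\mathrm T}K\mathbf z$ that involve $z_i$ have the form $(c_ez_i+f_e)^2$, where $f_e$ is linear in at most one other coordinate. By Lagrange's identity,

$$\min_{z_i}\sum_e(c_ez_i+f_e)^2=\frac{\sum_{e<e'}(c_ef_{e'}-c_{e'}f_e)^2}{\sum_ec_e^2}.$$

Each new square involves at most two coordinates. □

A precision matrix $\Theta$ is *walk-summable* if the matrix $\Theta^-$, obtained by replacing each off-diagonal entry by $-|\Theta_{ij}|$, is positive definite. This includes every attractive model, meaning one with $\Theta_{ij}\le0$ for $i\ne j$. In particular it includes the Gaussian free field on any grounded weighted graph.

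**Theorem 1.**

*(a) If the eigenvalues of $\Sigma_U$ lie in $[a,b]\subset(0,\infty)$ for all $|U|\le t$, then $\Sigma$ is $(t,b/a)$-R.P.P.*

*(b) The covariance of any subset of the variables of a walk-summable model is $(t,1)$-R.P.P. for every $t$.*

*(c) If the center covariance $\bar\Sigma$ of a copy forest is $(t,\kappa)$-R.P.P., then so is the observed covariance $\Sigma$.*

*Proof.* For (a), take $K=I/b$.

For (b), a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $\mathbf h=(\Theta^-)^{-1}\mathbf 1$ has positive entries. Comparing coefficients gives

$$\mathbf z^{\mathrm T}\Theta\mathbf z=\sum_{i<j}|\Theta_{ij}|h_ih_j\Big(\frac{z_i}{h_i}+\operatorname{sgn}(\Theta_{ij})\frac{z_j}{h_j}\Big)^2+\sum_i\frac{z_i^2}{h_i}.$$

So $\Theta$ is pairwise, and Lemma 2 applies.

For (c), fix a set $U$ of at most $t$ observed nodes. Let $Z$ be the set of their root centers, so $|Z|\le t$. Let $W$ consist of $Z$ and all its descendants. The inverse covariance on $W$ has quadratic form

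$$\mathbf z_Z^{\mathrm T}\bar\Sigma_Z^{-1}\mathbf z_Z+\sum_{j\in W\setminus Z}\frac{(z_j-\alpha_jz_{\pi(j)})^2}{\sigma_j^2}.$$

Replacing $\bar\Sigma_Z^{-1}$ by its pairwise approximation gives Eq. (8) on $W$. Lemma 2 transfers it to $U$. □

Thus centers with R.I.P. constant $\delta_t<1$ give $\kappa=(1+\delta_t)/(1-\delta_t)$, whatever copying follows.

**Remark 1.** R.P.P. is stable under relative perturbations. Suppose that $\Sigma$ is $(t,\kappa)$-R.P.P. and

$$\tfrac23\Sigma_U\preceq G_U\preceq\tfrac43\Sigma_U\qquad\text{for all }|U|\le t.\tag{9}$$

Replacing $K$ by $\frac34K$ shows that $G$ is $(t,2\kappa)$-R.P.P.

Our convergence guarantee is deterministic and holds for every label vector.

**Theorem 2.** *Let $G$ be $(m+s,\kappa)$-R.P.P., where $65\kappa^2(s+2)\le m\le d$. For every $\mathbf b$, every $s$-sparse $\mathbf u$ and every $N$,*

$$\ell(\hat{\mathbf w})-\ell(\mathbf u)\le\exp\Big(-\frac{N}{2\kappa(s+2)}\Big)\max\{-\ell(\mathbf u),0\}.$$

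The exchange phase therefore matches the best $s$-subset to any accuracy using $O(\kappa^2s)$ features. For the statistical results, fix

$$m=\lceil260\kappa^2(s+2)\rceil,\qquad t=3m,\qquad M=\kappa^2s\log(ed/s)+\log(2/\delta),\tag{10}$$

and assume that we are in the sparse regime $t\le d$.

**Theorem 3.** *In model (2), let $\Sigma$ be any $(t,\kappa)$-R.P.P. covariance and let $n\ge CM$. With probability at least $1-\delta$, Algorithm 1 applied to least squares satisfies, for every $N$,*

$$\|\hat{\mathbf w}-\mathbf w_*\|_\Sigma^2\le9e^{-N/(4\kappa(s+2))}\|\mathbf w_*\|_\Sigma^2+C\sigma^2\frac Mn.$$

For bounded $\kappa$ and fixed $\delta$, the second term has order $\sigma^2s\log(ed/s)/n$. This is the minimax order already at $\Sigma=I$ [Raskutti *et al.*, 2011]. The depth of the forest and the numbers $\alpha_j,\sigma_j$ do not appear. The signal-to-noise ratio affects only the number of rounds, and only logarithmically.

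Support recovery needs a further condition, since a feature cannot be distinguished from a sufficiently close copy.

**Definition 2.** *The swap margin of $\mathbf u$ on a nonempty set $S$ is*

$$\omega_G(\mathbf u,S)=\min_{j\in S}\ \min_{1\le i\le d}\ u_j^2\,V_G\big(j\mid(S\cup i)\setminus j\big).$$

For $\mathbf u$ supported in $S$, this is the least prediction error caused by replacing one feature of $S$ with at most one other feature and refitting.

**Theorem 4.** *Under the assumptions of Theorem 3, let $S_*\neq\emptyset$ and $\omega=\omega_\Sigma(\mathbf w_*,S_*)$.*

*(a) Suppose that*

$$\frac{160\kappa\sigma^2\log(6d/\delta)}n\le\lambda\le\frac{\omega}{C\kappa^4},\qquad N\ge4\kappa(s+2)\log\frac{\|\mathbf y\|^2}{n\lambda}.$$

*With probability at least $1-\delta$, the selection phase stops within $4m+3$ moves and $\hat S=S_*$.*

*(b) If $n\le\sigma^2/\omega$, there is an $s$-sparse $\mathbf w'$ such that every support estimator, even one that knows $\Sigma$, errs with probability at least $1/4$ under $\mathbf w_*$ or under $\mathbf w'$.*

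For bounded $\kappa$ and fixed $\delta$, part (a) gives exact recovery from

$$n=O\Big(s\log\frac{ed}s+\frac{\sigma^2\log d}{\omega}\Big)$$

samples. Part (b) shows that the second term is necessary up to the logarithm, for each design and each coefficient vector.

The algorithm also combines with density correction. Let hidden centers $\bar X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma)$ rows, and let $\mathbf y=\bar X\mathbf w_*+\boldsymbol\xi$ as in Eq. (2). Suppose that center $j$ is observed through a known cluster $\mathcal C_j$ of $k_j\ge2$ copies with independent $N(0,\sigma_j^2)$ noise. Following [Lin *et al.*, 2015], let $\hat X_j$ be the cluster mean and put

$$\nu_j=\frac{\sum_{i\in\mathcal C_j}\|X_i-\hat X_j\|^2}{nk_j(k_j-1)},\qquad G=\frac1n\hat X^{\mathrm T}\hat X-D(\boldsymbol\nu),\qquad\mathbf b=\frac1n\hat X^{\mathrm T}\mathbf y.\tag{11}$$

Write $\Delta=D(\sigma_1^2/k_1,\dots,\sigma_d^2/k_d)$.

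**Theorem 5.** *Let $\Sigma$ be $(t,\kappa)$-R.P.P., and suppose that $\|\mathbf v\|_\Delta^2\le\rho\|\mathbf v\|_\Sigma^2$ for all $t$-sparse $\mathbf v$. If $n\ge C(1+\rho)^2M$, then with probability at least $1-\delta$ the exchange phase applied to Eq. (11) satisfies, for every $N$,*

$$\|\hat{\mathbf w}-\mathbf w_*\|_\Sigma^2\le9e^{-N/(4\kappa(s+2))}\|\mathbf w_*\|_\Sigma^2+C(1+\rho)\big(\sigma^2+\|\mathbf w_*\|_\Delta^2\big)\frac Mn.$$

Here the centers may themselves be nodes of an unknown copy forest. The parameter $\rho$ compares the measurement noise with $\Sigma$ and does not bound the condition number of $\Sigma$.

The proofs rest on two lemmas. The first shows that a good pair always exists.

**Lemma 3.** *Let $G$ be $(t,\kappa)$-R.P.P., and let $A\subseteq U$ with $|U|\le t$. Let $g$ be the maximum of $L(A)-L(A\cup J)$ over $J\subseteq U\setminus A$ with $|J|\le2$. Then*

$$L(A)-L(U)\le\kappa\,|U\setminus A|\,g.$$

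*Proof.* Let $H=U\setminus A$, which we may assume is nonempty. Take $\mathbf r$ and $R$ as in Eq. (7). By block inversion, $R_H^{-1}$ is the principal submatrix of $G_U^{-1}$ on $H$. Hence $K_H\preceq R_H^{-1}\preceq\kappa K_H$. The matrix $K_H$ is pairwise, say $K_H=\sum_e\mathbf a_e\mathbf a_e^{\mathrm T}$. Eq. (7) gives $(\mathbf a_e^{\mathrm T}\mathbf r_H)^2\le g\,\mathbf a_e^{\mathrm T}R_H\mathbf a_e$ for each $e$. Therefore

$$L(A)-L(U)=\mathbf r_H^{\mathrm T}R_H^{-1}\mathbf r_H\le\kappa\sum_e(\mathbf a_e^{\mathrm T}\mathbf r_H)^2\le\kappa g\operatorname{tr}(R_HK_H)\le\kappa g|H|.\qquad\square$$

There may be order $|H|^2$ pairs, but their total weight is a trace bounded by $|H|$. This is why the sample size is linear in $s$.

The second lemma takes the place of a restricted eigenvalue bound. Its proof assigns each outside feature to one inside feature, and shows that it is a poor substitute for all the others.

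**Lemma 4.** *Let $G$ be $(t,\kappa)$-R.P.P. Let $\mathbf u$ and $\mathbf w$ be supported in $A$ and $B$ respectively, where $|A\cup B|\le t$.*

*(a) If $|A|>|B|$, then*

$$\min_{j\in A}u_j^2V_G(j\mid A\setminus j)\le\frac{4\kappa\|\mathbf u-\mathbf w\|_G^2}{|A|-|B|}.$$

*(b) If $A\setminus B\ne\emptyset$ and $|A|<t$, then*

$$\|\mathbf u-\mathbf w\|_G^2\ge\frac{\omega_G(\mathbf u,A)}{2\kappa}\cdot\frac{|A\setminus B|^2}{2|A\setminus B|+|B\setminus A|}.$$

*Proof.* Let $U=A\cup B$ and take $K=\sum_e\mathbf a_e\mathbf a_e^{\mathrm T}$ from Eq. (8). Since $(x+y)^2\le2x^2+2y^2$, we have $G_U^{-1}\preceq\kappa K\preceq2\kappa D((K_{jj})_{j\in U})$. Inverting this inequality gives

$$\|\mathbf u-\mathbf w\|_G^2\ge\frac1{2\kappa}\sum_{j\in A\setminus B}\frac{u_j^2}{K_{jj}}.\tag{12}$$

It remains to bound $K_{jj}$. For $i\in B\setminus A$ and $j\in A$, let $\mathcal E_{ij}$ index the vectors $\mathbf a_e$ whose support is exactly $\{i,j\}$. Collect their entries in

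$$\mathbf p_{ij}=(a_e(j))_{e\in\mathcal E_{ij}},\qquad\mathbf q_{ij}=(a_e(i))_{e\in\mathcal E_{ij}}.$$

Assign $i$ to an index $o(i)\in A$ that maximizes $\|\mathbf q_{ij}\|$ over $j\in A$. The sets $B_j=\{i:o(i)=j\}$ are disjoint and cover $B\setminus A$.

Fix $j\in A$. Let $i_j$ maximize $\|\mathbf p_{ij}\|$ over $i\in B_j$, and put $i_j=j$ if $B_j$ is empty. Let $c_j$ be the sum of $a_e(j)^2$ over the vectors supported in $A$. Then

$$K_{jj}=c_j+\sum_{i\in B\setminus A}\|\mathbf p_{ij}\|^2.$$

Take any $\mathbf z\in\mathbb R^U$ that equals $1$ at $j$ and vanishes on $(A\cup i_j)\setminus j$. Consider the following disjoint groups of squares in $\mathbf z^{\mathrm T}K\mathbf z$.

- The vectors supported in $A$ contribute $c_j$.
- If $B_j\ne\emptyset$, the group $\mathcal E_{i_jj}$ contributes $\|\mathbf p_{i_jj}\|^2\ge|B_j|^{-1}\sum_{i\in B_j}\|\mathbf p_{ij}\|^2$.
- For each $i\in B\setminus A$ with $o(i)\ne j$, we have $z_{o(i)}=0$. The groups $\mathcal E_{ij}$ and $\mathcal E_{i\,o(i)}$ together contribute
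$$\|\mathbf p_{ij}+z_i\mathbf q_{ij}\|^2+z_i^2\|\mathbf q_{i\,o(i)}\|^2\ge\|\mathbf p_{ij}+z_i\mathbf q_{ij}\|^2+\|z_i\mathbf q_{ij}\|^2\ge\tfrac12\|\mathbf p_{ij}\|^2.$$

Thus $\mathbf z^{\mathrm T}G_U^{-1}\mathbf z\ge\mathbf z^{\mathrm T}K\mathbf z\ge K_{jj}/(2+|B_j|)$. By Eq. (4), the minimum of the left side over such $\mathbf z$ is $1/V_G(j\mid(A\cup i_j)\setminus j)$. Substituting in Eq. (12),

$$\|\mathbf u-\mathbf w\|_G^2\ge\frac1{2\kappa}\sum_{j\in A\setminus B}\frac{u_j^2\,V_G\big(j\mid(A\cup i_j)\setminus j\big)}{2+|B_j|}.\tag{13}$$

At most $|B\setminus A|$ of the sets $B_j$ are nonempty. So at least $|A\setminus B|-|B\setminus A|=|A|-|B|$ terms in Eq. (13) have $B_j=\emptyset$. Keeping only these terms proves (a).

Every numerator in Eq. (13) is at least $\omega_G(\mathbf u,A)$, and the denominators sum to at most $2|A\setminus B|+|B\setminus A|$. The Cauchy–Schwarz inequality proves (b). □

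*Proof of Theorem 2.* Consider a round that starts from $T$. If $L(T)\le\ell(\mathbf u)$, this remains true in all later rounds. Assume therefore that $L(T)>\ell(\mathbf u)$.

Let $T'$ and $T''$ be the sets after the first and second deletions. Put $U=T\cup\operatorname{supp}(\mathbf u)$ and $\Gamma=L(T'')-L(U)$. Then

$$L(U)\le\ell(\mathbf u)<L(T)\le L(T')\le L(T'').$$

By Eq. (5), each of $\mathbf u$, $\mathbf w^T$ and $\mathbf w^{T'}$ is within $G$-distance $\sqrt\Gamma$ of $\mathbf w^U$. Hence $\|\mathbf w^T-\mathbf u\|_G^2\le4\Gamma$ and $\|\mathbf w^{T'}-\mathbf u\|_G^2\le4\Gamma$. Apply Lemma 4(a) with $A=T$ or $A=T'$, and with $B=\operatorname{supp}(\mathbf u)$. By Eq. (6), each deletion costs at most

$$\frac{16\kappa\Gamma}{m-1-s}\le\frac{\Gamma}{4\kappa(s+2)}.$$

Since $2\le|U\setminus T''|\le s+2$, Lemma 3 shows that the added pair gains at least $\Gamma/(\kappa(s+2))$. The round therefore decreases $L$ by at least

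$$\frac{\Gamma}{2\kappa(s+2)}\ge\frac{L(T)-\ell(\mathbf u)}{2\kappa(s+2)}.$$

Iterating, and using $L\le0$ at the initial set, proves the theorem. □

*Proof of Theorems 3 and 5.* Theorem 3 is the case $\hat X=X$, $\boldsymbol\nu=\mathbf 0$, $\Delta=0$ and $\rho=0$ of the following argument.

A row $\hat{\mathbf x}$ of $\hat X$ has covariance $\Sigma+\Delta$. The residual $\eta=y-\hat{\mathbf x}^{\mathrm T}\mathbf w_*$ has variance $\bar\sigma^2=\sigma^2+\|\mathbf w_*\|_\Delta^2$, and $\mathrm E\hat{\mathbf x}\eta=-\Delta\mathbf w_*$. Apply Lemma 1 to $(\hat{\mathbf x},\eta)$, noting that $\gamma^2\le CM/n$.

In the setting of Theorem 5, $\nu_j/\Delta_{jj}$ is distributed as an average of $n(k_j-1)\ge n$ squared standard normals. The singular value bound with $k=1$ gives $|\nu_j-\Delta_{jj}|\le\gamma\Delta_{jj}$ for all $j$, with probability at least $1-\delta/2$.

On these events, every $t$-sparse $\mathbf v$ satisfies

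$$|\mathbf v^{\mathrm T}(G-\Sigma)\mathbf v|\le\gamma(1+2\rho)\|\mathbf v\|_\Sigma^2\le\tfrac13\|\mathbf v\|_\Sigma^2.$$

So Eq. (9) holds and $G$ is $(t,2\kappa)$-R.P.P. Moreover,

$$\mathbf b-G\mathbf w_*=(\mathrm E_n-\mathrm E)\hat{\mathbf x}\eta+(D(\boldsymbol\nu)-\Delta)\mathbf w_*,$$

which gives $|\mathbf v^{\mathrm T}(\mathbf b-G\mathbf w_*)|\le\beta\|\mathbf v\|_\Sigma$ with $\beta=2\gamma\bar\sigma\sqrt{1+\rho}$. We now use the identity

$$\ell(\mathbf w_*+\mathbf v)-\ell(\mathbf w_*)=\|\mathbf v\|_G^2-2\mathbf v^{\mathrm T}(\mathbf b-G\mathbf w_*).$$

Taking $\mathbf v=-\mathbf w_*$ gives $-\ell(\mathbf w_*)\le3\|\mathbf w_*\|_\Sigma^2+\beta^2$. Taking $\mathbf v=\hat{\mathbf w}-\mathbf w_*$ and applying Theorem 2 with constant $2\kappa$ gives

$$\tfrac23\|\mathbf v\|_\Sigma^2\le2\beta\|\mathbf v\|_\Sigma+e^{-N/(4\kappa(s+2))}\big(3\|\mathbf w_*\|_\Sigma^2+\beta^2\big).$$

Since $2\beta\|\mathbf v\|_\Sigma\le\frac13\|\mathbf v\|_\Sigma^2+3\beta^2$, we conclude that

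$$\|\mathbf v\|_\Sigma^2\le9e^{-N/(4\kappa(s+2))}\|\mathbf w_*\|_\Sigma^2+12\beta^2.\qquad\square$$

*Proof of Theorem 4.* Write $S=S_*$ and $\kappa'=2\kappa$. Put $\zeta=5\sigma^2\log(6d/\delta)/n$, so that $\lambda\ge16\kappa'\zeta$. With probability at least $1-\delta/2$, Eq. (9) holds and $G$ is $(t,\kappa')$-R.P.P. Condition on such an $X$.

We first control the noise. For $F$ disjoint from $S$ with $|S\cup F|\le t$, the difference $L(S)-L(S\cup F)$ is distributed as $\sigma^2\chi^2_{|F|}/n$. For $j\in S$, the quantity $(w_j^S-w_{*j})^2V_G(j\mid S\setminus j)$ is distributed as $\sigma^2\chi_1^2/n$. Use $\Pr(\chi_k^2>2k+3x)\le e^{-x}$ [Laurent and Massart, 2000] with $x=k\log(6d/\delta)$. Except with probability $\sum_{k\ge1}(\delta/6)^k+\delta/6<\delta/2$, all such $F$ and $j$ satisfy

$$L(S)-L(S\cup F)\le\zeta|F|,\qquad(w_j^S-w_{*j})^2V_G(j\mid S\setminus j)\le\zeta.\tag{14}$$

Eq. (9) implies $V_G\ge\frac23V_\Sigma$ on the sets in Definition 2. Conditional variances decrease under further conditioning, so the triangle inequality and Eq. (14) give

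$$\sqrt{\omega_G(\mathbf w^S,S)}\ge\sqrt{2\omega/3}-\sqrt\zeta.\tag{15}$$

Next we bound the number of moves. Let $\Psi(T)=L(T)-L(S)+\lambda|T|$. Theorem 2 with $\mathbf u=\mathbf w^S$ gives $\Psi(T_N)\le\lambda(m+1)$. A deletion decreases $\Psi$, and an addition decreases it by more than $\lambda$. Whenever $|T|\le2m$, Eq. (14) and $L(T)\ge L(T\cup S)$ give

$$\Psi(T)\ge(\lambda-\zeta)|T|\ge\tfrac{15}{16}\lambda|T|.$$

By induction, every visited set has size at most $\frac{16}{15}(m+1)\le2m-2$. Since $\Psi$ stays nonnegative, there are at most $m+1$ additions and hence at most $3m+2$ deletions.

Now let $T$ be the final set. Put $H=S\setminus T$, $F=T\setminus S$, $U=S\cup T$ and $Q=\|\mathbf w^T-\mathbf w^S\|_G^2$. No addition gains more than $3\lambda$, so Lemma 3 gives $L(T)-L(U)\le3\kappa'\lambda|H|$. By Eqs. (5) and (14),

$$Q\le2\big(L(T)-L(U)\big)+2\big(L(S)-L(U)\big)\le6\kappa'\lambda|H|+\frac{\lambda|F|}{8\kappa'}.$$

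No deletion costs less than $\lambda$. Lemma 4(a) and Eq. (6) therefore give $\lambda(|F|-|H|)\le4\kappa'Q$, an inequality that is trivial if $|F|\le|H|$. Combining the two bounds,

$$|F|\le50\kappa'^2|H|,\qquad Q\le13\kappa'\lambda|H|.\tag{16}$$

Suppose that $H\ne\emptyset$. Lemma 4(b) with $A=S$ and $B=T$ gives

$$Q\ge\frac{\omega_G(\mathbf w^S,S)\,|H|}{104\kappa'^3}.$$

Thus $\omega_G(\mathbf w^S,S)\le1352\kappa'^4\lambda$. This contradicts Eq. (15), because $\omega\ge C\kappa^4\lambda$ and $\zeta\le\lambda$. So $H$ is empty, and Eq. (16) shows that $F$ is empty. This proves (a).

For (b), let $(j,i)$ attain the minimum that defines $\omega$. In the signal $\mathbf w_*^{\mathrm T}\mathbf x$, replace $x_j$ by its population regression on the features $(S\cup i)\setminus j$. The resulting vector $\mathbf w'$ is $s$-sparse, has $w'_j=0$, and satisfies $\|\mathbf w'-\mathbf w_*\|_\Sigma^2=\omega$. The Kullback–Leibler divergence between the two laws of $(X,\mathbf y)$ is $n\omega/(2\sigma^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The supports differ, so the two error probabilities sum to at least $1/2$. □

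**Remark 2.** The exchange phase also handles a label that is any centered variable jointly Gaussian with the features, such as a combination of hidden nodes. Let $\mathcal R(\mathbf w)=\mathrm E(y-\mathbf w^{\mathrm T}\mathbf x)^2$, and keep the assumptions of Theorem 3 on $\Sigma$ and $n$. Lemma 1 with $\eta=y$ shows that the empirical risk of every $t$-sparse vector is within a factor $1\pm\gamma$ of $\mathcal R$. Theorem 2 then gives, with probability at least $1-\delta$,

$$\mathcal R(\hat{\mathbf w})\le\frac{1+\gamma}{1-\gamma}\Big(\min_{\|\mathbf u\|_0\le s}\mathcal R(\mathbf u)+e^{-N/(4\kappa(s+2))}\,\mathrm Ey^2\Big).$$

## 6 Conclusion

Repeated noisy duplication can destroy R.I.P., but it never increases the R.P.P. constant. Under R.P.P., stepwise regression with pair additions converges geometrically, attains the minimax prediction rate, and recovers the support under a single-swap margin. It does so without learning the hierarchy or the dependency graph.

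The restriction to one parent matters, because two parents already generate every nonsingular Gaussian design. To see this, write $\Sigma=BB^{\mathrm T}+aI$ with $a>0$ and $B$ square, and take independent standard centers $g_1,\dots,g_d$. Set $u_{j,0}=0$ and $u_{j,l}=u_{j,l-1}+B_{jl}g_l+\epsilon_{jl}$, with independent noises of variance $a/d$. Then $(u_{j,d})_{j\le d}$ has covariance $\Sigma$. For general Gaussian designs there is evidence of computational hardness [Gupte *et al.*, 2024; Kelner *et al.*, 2024].

We have not optimized the constants or the powers of $\kappa$. Without a margin condition our predictor uses $O(\kappa^2s)$ features, and we do not know whether exactly $s$ suffice for the same rate in polynomial time. Whether the search over pairs can be done in time subquadratic in $d$ also remains open.
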